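# Memory-bounded sparse linear regression requires exhaustive search

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that $k$-sparse linear regression in dimension $d$, with Gaussian covariates of unknown covariance, requires $d^{\Omega(k)}$ observations if at most $d^{c/k^3}$ bits are kept between observations. Here $c>0$ is an absolute constant, and $k$ lies between a large constant and $(\log d)^c$. The bound is unconditional and holds for prediction at unit signal-to-noise ratio. Up to the constant in the exponent, it is matched by trying the supports one at a time in $\mathrm{poly}(k,\log d)$ bits. On the same problems, $d^{O(1)}$ observations suffice when a single bit is communicated about each one. Memory and communication constraints therefore have very different costs in sparse regression.

## 1. Introduction

A sparse linear model can be learned from few observations and written down in few bits. One might hope that it can also be learned in few bits, at a moderate cost in observations. This is true for uncorrelated covariates. We show that for correlated covariates, the cost can be as large as that of searching through all supports.

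The strongest known memory lower bounds for learning concern discrete problems. Raz (2016) proved that learning parities takes quadratic memory or exponentially many examples, as conjectured by Steinhardt et al. (2016). Kol et al. (2017) and Garg et al. (2018) extended this to sparse parities and other classes of nearly orthogonal functions. The penalties known for Gaussian regression are far smaller. In the dense, isotropic, nearly noiseless case, Sharan et al. (2019) showed that subquadratic memory forces $\Omega(d\log\log\frac1\alpha)$ observations for accuracy $\alpha$. OpenAI (2026) obtained $\Omega(d\log\frac1\alpha)$ in the noiseless case. Polynomial tradeoffs are known for sparse means, correlations and components (Shamir, 2014; Braverman et al., 2016; Dagan and Shamir, 2018; Garg et al., 2026; arXiv:2612.42591). For sparse regression with correlated covariates, hardness for efficient algorithms is known under complexity assumptions (Zhang et al., 2014). There is also low-degree evidence that they need about $k^2$ observations (Kelner et al., 2024; Buhai et al., 2024).

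Our starting point is the work of Steinhardt and Duchi (2015). For identity covariance and constant accuracy, they showed that $B$ bits of memory and $B$ bits of communication per observation both lead to sample complexity $\widetilde\Theta(kd/B)$. They singled out the covariance assumption as the most restrictive one behind their algorithm. Steinhardt et al. (2016) removed it, but their sample size is polynomial in a bound on the $\ell_1$-norm of the parameter. Unconstrained estimators need neither assumption. We ask whether memory-bounded estimators can also do without them.

### 1.1. Outline of results

We observe i.i.d. pairs $(X^{(i)},Y^{(i)})$ from the model

$$X\sim \mathsf N(0,\Sigma),\qquad Y=\langle w^*,X\rangle+\epsilon,\qquad \epsilon\sim\mathsf N(0,1), \tag{1}$$

with $\epsilon$ independent of $X$. Both $\Sigma$ and $w^*$ are unknown. Let $\mathcal P(d,k,L)$ be the class of such models with

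$$\|w^*\|_0\le k,\qquad w^{*\top}\Sigma w^*\le1,\qquad 2^{-L}I\preceq\Sigma\preceq2^LI .$$

The parameter $L$ controls the numerical precision that an algorithm needs. The error of a predictor $\widehat f$ is $\mathrm{err}(\widehat f)=\mathbb E_X(\widehat f(X)-\langle w^*,X\rangle)^2$, so the zero predictor has error at most $1$.

We use the two resource models of Steinhardt and Duchi. In both, the procedure produces $Z^{(i)}\in\{0,1\}^B$ at step $i$, by a rule that may be randomized, depend on $i$, and use unlimited computation.

**Communication constraints.** $Z^{(i)}$ is computed from observation $i$ and $Z^{(1:i-1)}$. The predictor depends on $Z^{(1:n)}$.

**Memory constraints.** $Z^{(i)}$ is computed from observation $i$ and $Z^{(i-1)}$. The predictor depends on $Z^{(n)}$.

Take $k_0\le k\le(\log d)^c$ and $L=k^5\log^2d$. Theorems 2 and 3 give the last two rows of the following table of sample complexities for error $0.1$. The first row is the standard guarantee for best subset selection (see Kelner et al., 2024).

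| Constraint | Observations |
|---|---|
| None | $O(k\log d)$ |
| Communication, $B=1$ | $\widetilde O(d^4)$ |
| Memory, $\mathrm{poly}(k,\log d)\le B\le d^{c/k^3}$ | $d^{\Theta(k)}$ |

The second row shows that the third cannot be proved by passing to the communication model. The exponent $\Theta(k)$ is also the largest possible, since the matching algorithm is exhaustive search.

### 1.2. Summary of techniques

Our covariates load on large latent variables, which cancel in each of $d^{\Omega(k)}$ sparse sums. We call these sums *codewords*. Each covariate also has its own noise, whose scale is set by a hidden *level*. Deeper levels are rarer and have smaller noise, and a sum reveals only its largest noise. The response is built from a codeword at the deepest level. Hiding a sparse signal under latent variables is a familiar idea (Kelner et al., 2024). What is new here is a family of codewords that resists local search at every level. We build it from restrictions of symmetric polynomials, as in the key distribution scheme of Blundo et al. (1992). Its analysis uses consistency arguments in the style of Raz and Safra (1997), and peeling as for expander codes (Sipser and Spielman, 1996).

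Section 2 treats procedures that look at few covariates at a time. To find a few codewords at one level, such a procedure must examine many at the previous level, and it cannot store them all. The costs of the levels therefore multiply. We prove this by applying the time-segment argument of Borodin and Cook (1982) recursively, as is done in pebbling (Lengauer and Tarjan, 1982) and in convex feasibility (Blanchard, 2024).

Section 3 treats procedures that see the whole observation. We hide each covariate among decoys, which is the index gadget of lifting theorems (Raz and McKenzie, 1999; Göös et al., 2017). We need a simulation that handles real values and stays accurate for $d^{\Omega(k)}$ steps. We obtain one from an expansion with geometrically decaying terms (cf. Kothari et al., 2017), whose small terms we simulate by rejection sampling instead of discarding them.

**Notation.** We write $[t]=\{1,\dots,t\}$ and use natural logarithms. Terms $o(1)$ vanish as $d\to\infty$, uniformly in $k$ and in the procedure. We assume throughout that $d$ is large.

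## 2. Lower bound for window queries

We first prove a lower bound for a combinatorial search problem. Let $\gamma=10^{-8}$, let $h$ be a sufficiently large absolute constant, and put $g=3h+1$, $\rho=8^{-h}$ and $\beta=\rho/(8g)$. Assume $k_0\le k\le(\log d)^{1/(2g)}$ for a large constant $k_0$, and set

$$t=\lfloor k/2\rfloor,\qquad r=\lfloor\rho t\rfloor,\qquad V=\binom{r+g-2}{g-1}\le\sqrt{\log d}.$$

By Bertrand's postulate there is a prime $q>t$ with $\Lambda:=q^V\in[d^{1/30},d^{1/15}]$. Define

$$\begin{gathered}
m=t\Lambda,\qquad M=\Lambda^{\beta/(2t^3)},\qquad B=\lfloor M^{1/13}\rfloor,\qquad R=\lfloor\sqrt M\rfloor,\\
\theta=M^{-3/(2\gamma t)},\qquad D=\lfloor2\gamma t^4\rfloor,\qquad \tau=\lceil5\log M\rceil,\qquad n=R^D .
\end{gathered}\tag{2}$$

These choices satisfy

$$\log M\ge\sqrt{\log d},\qquad \theta^D\ge\Lambda^{-2\beta},\qquad \Lambda^{\gamma\beta t/4}\le n\le\min\{m^{t/2},2^{B/2}\}. \tag{3}$$

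**Features and cells.** All polynomials below are symmetric, have coefficients in $\mathbb F_q\supset[t]$, and have degree less than $r$ in each variable. There are $\Lambda$ such polynomials in $g-1$ variables. A *feature* is a pair $(i,p)$, where $i\in[t]$ is its *type* and $p$ is one of these polynomials. For each $j\ne i$ in $[t]$, it *holds* the *cell* $(\{i,j\},p(j,\cdot))$.

A polynomial $P$ in $g$ variables defines the *codeword* $\{(i,P(i,\cdot)):i\in[t]\}$. By symmetry of $P$, each cell held by a member of a codeword is held by exactly two members.

A cell is *private* in a set $S$ of features if exactly one member holds it. Let $\mathrm{peel}(S)$ be obtained by deleting, simultaneously, all members with at least $0.6t$ private cells. This map is monotone in $S$.

**Levels.** Let $H$ contain each feature independently with probability $\Lambda^{-2\beta}$. An *assignment* gives each $a\in H$ a level $\lambda_a\in\{0,\dots,D+1\}$, with at most $t$ levels equal to $D+1$. In the random assignment $\lambda^0$, the levels are independent and at most $D$, with $\mathbb P(\lambda^0_a\ge l)=\theta^l$ for $l\le D$. A codeword $C\subset H$ is *deep* if all its members have level $D$. Raising those levels to $D+1$ gives the assignment $\lambda^C$.

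**Reports.** For a *window* $Q\subset H$, put $S_0=Q$ and

$$K_l=\mathrm{peel}^{\tau}(S_l),\qquad S_{l+1}=\{a\in K_l:\lambda_a>l\},\qquad l=0,\dots,D. \tag{4}$$

The *report* on $Q$ is $(S_1,\dots,S_{D+1})$. It reveals the level of every feature that is never peeled.

A *window program* runs for $n$ steps and keeps $B$ bits between steps. In each step it adaptively requests reports on windows of total size at most $M^{1/3}$. It may be randomized, and its rules may depend on $H$ and on the step.

**Theorem 1** *With probability $1-o(1)$ there is a deep codeword. If $C$ is chosen uniformly among the deep codewords, then with probability $1-o(1)$ a window program has the same run under $\lambda^0$ as under $\lambda^C$.*

### 2.1. Proof of Theorem 1

**Overview.** We show that a set resists peeling only if it contains small dense clusters (Lemma 3), and that clusters at the next level are hard to find (Lemma 4). An induction over levels then gains a factor $R$ in time per level.

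**Properties of the random instance.** Distinct features $(i,p)$ and $(i,p')$ *collide* at a triple $\mathbf j\in[t]^3$ if $p(\mathbf j,\cdot)=p'(\mathbf j,\cdot)$.

**Lemma 1** *With probability $1-o(1)$, every set of at most $M$ features of $H$ of a single type can be ordered so that each feature collides with later ones at no more than $\gamma t^3$ triples.*

**Lemma 2** *With probability $1-o(1)$, deep codewords exist and each feature lies in at most a $\Lambda^{-\beta}$ fraction of them.*

The proofs are in Sec. A.1 and A.2. Fix an $H$ with the property in Lemma 1. Two features of one type that share their $j$th cell collide at every triple beginning with $j$. Hence, in the order of Lemma 1, each feature shares at most $\gamma t$ cells with later features of its type.

In any group of two or more features, at least half are not last. So for $S\subset H$ with $|S|\le M$:

- at most $2\gamma t^3|S|$ feature–triple pairs take part in a collision within $S$;
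- at most $2\gamma t|S|$ feature–cell incidences involve a cell shared with another member of the same type.

**Sets that resist peeling.** A *link* of a set is a cell held by exactly two members, which have different types. A *cluster* is a set of at most $2t$ features with at least $t^2/600$ links.

**Lemma 3** *If $S\subset H$ has size at most $M$ and does not contain $s$ disjoint clusters, then $|\mathrm{peel}^\tau(S)|\le32ts$.*

**Proof** We first show that a nonempty $S'\subset S$ with at least $0.3t|S'|$ incidences at non-private cells contains a cluster. Cells with two holders of one type account for at most $3\gamma t|S'|$ incidences. The links therefore form a graph on $S'$ of average degree at least $t/4$. Each vertex has at most one neighbor of each type.

This graph has at least $|S'|t^2/16$ walks of length two. Group them by starting vertex and final type. By Cauchy–Schwarz, there are at least $|S'|t^3/256$ walks $a',b,a,b',a''$ whose two ends have the same type.

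Let the types along such a walk be $i',j,i,j',i'$. The walk is determined by $a'$ and $(j,i,j')$. For each of its features, remove that feature's type once from the multiset $\{i',j,i,j'\}$, and substitute the other three entries into its polynomial. Linked features give the same result. Thus either $a''=a'$, or $a'$ and $a''$ collide at $(j,i,j')$. It follows that there are at least $(\frac1{256}-2\gamma)|S'|t^3\ge|S'|t^3/300$ closed walks of length four.

Some oriented edge $(a,b)$ begins at least $t^2/300$ of these closed walks. The neighbors of $a$ and $b$ then span at least $t^2/600$ links, and so form a cluster.

Now let $E$ be the union of a maximal family of disjoint clusters in $S$, so that $|E|\le2ts$. For any $S'\subset S$, the set $S'\setminus E$ contains no cluster, and hence has at most $0.3t|S'\setminus E|$ non-private incidences. Restoring $S'\cap E$ makes at most $t|E|$ more of its incidences non-private. A feature that survives peeling has at least $0.39t$ non-private cells. Therefore

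$$|\mathrm{peel}(S')\setminus E|\le0.8\,|S'\setminus E|+3|E|.$$

Iterating and using $0.8^\tau M<1$ gives $|\mathrm{peel}^\tau(S)|\le16|E|$. ∎

**Searching for clusters.** The next lemma rules out building a cluster greedily, one surviving feature at a time.

**Lemma 4** *Let the features in a fixed subset of $H$ carry independent random marks, each of which is "alive" with probability $\theta$. Suppose an algorithm adaptively inspects at most $M^{5/6}$ marks. The probability that the inspected live features contain $s$ disjoint clusters is at most $2^{-s}$.*

**Proof** At a given time, call a feature of $H$ a *suspect* if at least $2\gamma t$ of its cells are held by features inspected so far. There are fewer than $\lfloor M\rfloor$ suspects of each type. Otherwise, order $\lfloor M\rfloor$ of them by Lemma 1. Each is the last holder of at least $\gamma t$ cells held by inspected features, but there are at most $tM^{5/6}$ such cells.

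We may therefore order all suspects of each type by Lemma 1. A suspect *owns* a cell if it is the last suspect of its type to hold it. Each suspect owns all but $\gamma t$ of its cells.

A *descriptor* consists of a time, the index of a feature $a$ inspected by that time, and a set $T$ of at least $2\gamma t$ types. For each $j\in T$, it *names* the type-$j$ owner of the $j$th cell of $a$, if there is one. There are at most $M^22^t$ descriptors. The named features are determined by the history up to the descriptor's time.

We claim that each inspected cluster has a descriptor that names at least $2\gamma t$ features, all belonging to the cluster and all inspected after its time. List the cluster in order of inspection. At most $t^2/1200$ links join positions within distance $t/2400$. Averaging over the fewer than $2t$ cuts of the list, some cut is crossed by at least

$$\frac{t^2}{1200}\cdot\frac{t}{2400}\cdot\frac1{2t}\ge10\gamma t^2$$

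links. Consider the time of this cut. At most $4\gamma t^2$ crossing links have a later endpoint that is not a suspect. At most $2\gamma t^2$ others are not owned by their later endpoint. Some earlier endpoint lies on at least $2\gamma t$ of the remaining links, which proves the claim.

Thus $s$ disjoint live clusters give $s$ descriptors that name disjoint sets of live features, each inspected after it is named. For fixed descriptors, this requires the first $2\gamma ts$ inspections of already named features all to find live marks. That has probability at most $\theta^{2\gamma ts}=M^{-3s}$. A union bound gives $(2^t/M)^s\le2^{-s}$. ∎

**Proving Theorem 1.** Run the program under $\lambda^0$. For each $l\le D$, divide time into consecutive *$l$-intervals* of $R^l$ steps. For an interval $\mathcal I$, let $W_l(\mathcal I)$ be the union of the sets $K_l$ in (4) over all windows requested during $\mathcal I$. We show that with probability $1-o(1)$,

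$$|W_l(\mathcal I)|\le M^{1/3}\quad\text{for every $l\le D$ and every $l$-interval }\mathcal I. \tag{5}$$

For $l=0$ this follows from the bound on window sizes.

Fix $l<D$, an $(l+1)$-interval $\mathcal I$ and a state $v\in\{0,1\}^B$. Condition on the program's coins and on the truncated levels $\min\{\lambda^0_a,l\}$. The levels that are at least $l$ remain independent, and each exceeds $l$ with probability $\theta$.

Consider running the program over $\mathcal I$ from the state $v$. For each window, $K_l$ is known, and the report can be computed by inspecting the levels in $K_l$. Stop this run before it inspects more than $M^{5/6}$ distinct features. By Lemma 4, except with probability $4^{-B}$, the inspected features of level above $l$ do not contain $2B$ disjoint clusters. This holds for all $l$, $\mathcal I$ and $v$ simultaneously, except with probability $Dn2^B4^{-B}=o(1)$. In particular, it holds for the state in which the program actually enters $\mathcal I$.

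Suppose (5) holds at level $l$. Then $|W_l(\mathcal I)|\le RM^{1/3}\le M^{5/6}$, so the run is not stopped. By monotonicity and Lemma 3,

$$|W_{l+1}(\mathcal I)|\le\big|\mathrm{peel}^\tau\big(\{a\in W_l(\mathcal I):\lambda^0_a>l\}\big)\big|\le64tB\le M^{1/3}.$$

This proves (5). The whole run is a single $D$-interval, and a report changes under $\lambda^C$ only if its set $K_D$ meets $C$. By Lemma 2, $C$ meets $W_D$ with probability at most $M^{1/3}\Lambda^{-\beta}+o(1)=o(1)$. ∎

## 3. Lower bound for general procedures

We now turn assignments into regression problems. Put $\Gamma=m^{\tau(D+1)}$ and $\delta=\Gamma^{-2}$. Each observation uses fresh independent standard Gaussians $G_e$, one per cell $e$, and $\xi_a$, one per feature $a\in H$. Define

$$U_a=\sum_{e\text{ held by }a}\pm G_e+\delta^{1+\min\{\lambda_a,D\}}\xi_a,\qquad Y=\frac1{\sqrt t}\sum_{a:\lambda_a=D+1}\xi_a+\epsilon. \tag{6}$$

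The sign is $+$ if the type of $a$ is the smaller of the two types of $e$, and $-$ otherwise. The independent centered Gaussian $\epsilon$ is scaled so that $\mathrm{Var}(Y)=2$.

The covariates consist of a vector $F\sim\mathsf N(0,I_t)$ and, for each $a\in H$, a group of $N=m^{12}$ coordinates. The coordinate in position $\pi_a$ of group $a$ is

$$X_{a,\pi_a}=\frac{\langle\mu_a,F\rangle}m+\frac{U_a}m, \tag{7}$$

and the others are independent standard Gaussians. The positions $\pi_a\in[N]$ and loadings $\mu_a\in[-1,1]^t$ are drawn once, independently and uniformly. There are at most $m^{14}\le d$ covariates, and we pad with independent standard Gaussians.

The assignments $\lambda^0$ and $\lambda^C$ give the same law of $X$. Under $\lambda^0$, the response is independent of $X$. Under $\lambda^C$, the variables $G_e$ cancel over $C$, so

$$Y=\frac{1}{\sqrt t\,\delta^{D+1}}\sum_{a\in C}\big(mX_{a,\pi_a}-\langle\mu_a,F\rangle\big)+\epsilon .$$

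This is model (1) with $\|w^*\|_0\le2t\le k$ and $w^{*\top}\Sigma w^*=1$. The eigenvalues of $\Sigma$ lie between $\delta^{2(D+1)}m^{-O(1)}$ and $m^{O(1)}$. By (2), the model belongs to $\mathcal P(d,k,k^5\log^2d)$.

The next lemma says that a report essentially determines the law of a window, and that enlarging the window brings in few new levels. It is convenient to add a tiny common component to all laws. Let $\omega=m^{-t}$, and let $\nu_\lambda$ be the mixture of the law (6) of $(Y,U)$, with weight $1-\omega$, and $\mathsf N(0,16mt\,I)$, with weight $\omega$.

**Lemma 5** *For every window $Q$, report on $Q$, and set $J\subset H\setminus Q$, there is a set $J^+$ of at most $6|J|$ features with the following property. If $\lambda$ and $\lambda'$ both give this report and agree on $J^+$, then the densities of $(Y,U_{Q\cup J})$ under $\nu_\lambda$ and $\nu_{\lambda'}$ have ratio in $[e^{-\omega},e^\omega]$ everywhere.*

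The proof is in Sec. A.3. We use the lemma to reduce arbitrary procedures to window programs.

**Proposition 1** *Fix $H$ and a memory-constrained procedure with $B$ and $n$ as in (2). For each $(\pi,\mu)$ there is a window program with the following property. For every assignment $\lambda$, the total variation distance between the final states of the procedure and the program is $o(1)$ in expectation over $(\pi,\mu)$, uniformly in $H$ and $\lambda$.*

**Proof** We first make three changes:

- draw $(Y,U)$ from $\nu_\lambda$, and clip $U_a/m$ to $[-1,1]$ in (7);
- condition $F$ on $\|F\|_\infty\ge1/m$ and $\|F\|_1\le m$;
- replace each new state by a uniformly random one with probability $2^{-B}$.

By (3), their total cost in variation distance is $O(n(\omega+2^{-B}))=o(1)$.

Fix a step and the current state. The program draws $F$ and $Y$ itself, since their law does not involve $\lambda$. From now on, all laws of $U$ are conditional on $Y$.

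**Expanding the transition probabilities.** Let $z$ be a bit string, $Q$ a window, and $u_Q$ a vector of values. Fill the positions $(a,\pi_a)$, $a\in Q$, using $u_Q$, and fill all other positions with independent standard Gaussians. Let $f_z(u_Q)\in[4^{-B},1]$ be the probability that the next state then begins with $z$. In particular, $f_z(u_H)$ is the true probability given $U=u_H$.

We call $(z,Q,u_Q)$ a *node*. For $J\subset H\setminus Q$, define

$$\phi_J(u_J)=\sum_{I\subset J}(-1)^{|J\setminus I|}\frac{f_z(u_{Q\cup I})}{f_z(u_Q)},$$

and set $\phi_J=0$ if $J$ meets $Q$. Then $\phi_\emptyset=1$, and for every $Q'\supset Q$,

$$f_z(u_{Q'})=f_z(u_Q)\sum_{J\subset Q'\setminus Q}\phi_J(u_J). \tag{8}$$

Put $\eta=1/(10m)$. Among the assignments consistent with the report on $Q$, fix one representative for each possible restriction to $J^+$. Call a nonempty $J$ *heavy* if $\mathbb E[|\phi_J|\mid U_Q=u_Q]>\eta^{|J|}/2$ under the law $\nu$ of some representative. A node is *light* if it has no heavy set. By Lemma 5, at a light node,

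$$\mathbb E_{\nu_{\lambda'}}\big[|\phi_J|\mid U_Q=u_Q\big]\le\eta^{|J|} \tag{9}$$

for every $J$ and every $\lambda'$ consistent with the report on $Q$.

Consider the following *reference process*, which starts at the empty node. Draw $U$ and the next state from their true joint law, and reveal the bits of the state one at a time. After each bit, run a *cleanup*: while there is a heavy set, add the first one to $Q$ and reveal its values. The process moves from one light node to the next. Its windows remain small, as we prove in Sec. A.4.

**Lemma 6** *Fix $\lambda$, the step, the current and next states, and $F,Y,U$. The final window has more than $2B$ features with probability at most $16^{-B}$ over $(\pi,\mu)$.*

Summing over steps and pairs of states, the expected contribution of such overflows to the variation distance is at most $n4^{-B}$.

**Sampling the next light node.** Let $\Xi=\sum_{I\subset H}\eta^{|I|}\le e^{1/10}\le10/9$. At a light node, (9) shows that

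$$\Theta:=\sum_J\mathbb E_{\nu_\lambda}[\phi_J\mid u_Q]\in[8/9,10/9].$$

By (8) and Bayes' rule, the next light node $(zb,Q',u_{Q'})$ has density

$$\frac{f_{zb}(u_{Q'})\,\Theta'}{f_z(u_Q)\,\Theta} \tag{10}$$

with respect to $\nu_\lambda(du_{Q'\setminus Q}\mid u_Q)$, on the possible outcomes of the cleanup for $zb$. Here $\Theta'$ is the value of $\Theta$ at the new node.

One more window suffices to toss a coin with heads probability $\Theta/(2\Xi)$. Choose $I$ with probability $\eta^{|I|}/\Xi$. If $I=\emptyset$, return heads with probability $(2-\Xi)/2$. Otherwise return heads with probability $\frac12(1+\eta^{-|I|}\mathbb E_{\nu_\lambda}[\phi_I\mid u_Q])$.

To sample from (10), repeat the following trial until it accepts.

1. Choose $I$ with probability $\eta^{|I|}/\Xi$. Draw $u_I$ from the measure $\eta^{-|I|}|\phi_I|\,\nu_\lambda(\cdot\mid u_Q)$, which has mass at most one by (9). Reject with the remaining probability.
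2. Choose a uniform bit $b$ and run the cleanup for $zb$, starting from $Q$. Draw values as they are needed, conditionally on all values drawn so far, including $u_I$. Let $Q'$ be the resulting window. Reject unless $I\subset Q'$.
3. Toss the coin for $\Theta'/(2\Xi)$ and reject on tails. On heads, accept with probability
$$\frac{f_{zb}(u_{Q'})}{f_z(u_Q)\sum_{J\subset Q'\setminus Q}|\phi_J(u_J)|}.$$

The last ratio is at most one, by (8) and $f_{zb}\le f_z$. Summing over $I$, the first two steps produce $(b,Q',u_{Q'})$ with density $\frac1{2\Xi}\sum_{I\subset Q'\setminus Q}|\phi_I|$. The density of accepted outcomes is therefore exactly (10) times $\Theta/(4\Xi^2)$. In particular, each trial accepts with probability at least $1/6$.

Now truncate the sampler. Allow $6B$ trials per bit, reject a trial as soon as $I$ or its cleanup window exceeds $2B$ features, and abort if a coin chooses a set of more than $2B$ features. Apart from the overflows already counted, this changes the result of a step with probability $O(B^2e^{-B})$.

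**Using reports in place of $\lambda$.** Each step makes $O(B^3)$ random choices and tests for heavy sets, each involving a window of at most $4B$ features. Before each one, request the report on its window. The tests for heavy sets need nothing more.

For the random choices, replace $\lambda$ by any assignment consistent with all reports received during this step. The probabilities remain valid by (9). By Lemma 5 and (9), the law of each choice changes by $O(\omega)$ in variation distance.

The result is a window program, since its total window size per step is $O(B^4)\le M^{1/3}$. The additional error is $O(nB^3(\omega+e^{-B}))=o(1)$. ∎

Combining this proposition with Theorem 1 gives our main result.

**Theorem 2** *There are absolute constants $c>0$ and $k_0$ such that the following holds. Let $k_0\le k\le(\log d)^c$ and $L\ge k^5\log^2d$. If a memory-constrained procedure uses at most $d^{c/k^3}$ bits and at most $d^{ck}$ observations, then its predictor $\widehat f$ satisfies*

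$$\sup_{\mathcal P(d,k,L)}\mathbb E\big[\mathrm{err}(\widehat f)\big]\ge0.99 .$$

**Proof** For small $c$, the condition on $k$ forces $d$ to be large, and the two budgets are at most the values $B$ and $n$ in (2). Draw $H,\lambda^0,C,\pi,\mu$ as above. Given these, let $P_+$, $P_-$ and $P_0$ be the laws of the final state when the parameter is $w^*$, when it is $-w^*$, and when the assignment is $\lambda^0$.

Apply Proposition 1 to $\lambda^C$ and to $\lambda^0$, and Theorem 1 to the resulting program. This gives $\mathbb E\|P_+-P_0\|_{\rm TV}=o(1)$. The same argument, applied to the procedure that first negates each response, gives $\mathbb E\|P_--P_0\|_{\rm TV}=o(1)$. So for some instance, $\|P_+-P_-\|_{\rm TV}\le0.01$.

For any predictor, the errors against $w^*$ and $-w^*$ sum to at least $2w^{*\top}\Sigma w^*=2$. The average of the two risks is therefore at least $1-\|P_+-P_-\|_{\rm TV}\ge0.99$. ∎

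We close with some remarks on the scope of Theorem 2. The predictor need not be sparse or linear, and may even depend on $\Sigma$. For fixed $k\ge k_0$, the theorem covers memory up to a power of $d$, while the next section shows that exhaustive search needs only $O(\log^2d)$ bits. The hard covariance matrices have quasi-polynomial condition number and $\|w^*\|_1$ is large, consistent with the algorithm of Steinhardt et al. (2016). Our constant $c$ is very small. We do not determine the sample complexity for larger $k$, or for memory above $d^{c/k^3}$.

## 4. Algorithms and upper bounds

We now give the two upper bounds in our table. Both follow from standard covariance estimation.

**Theorem 3** *Let $0<\alpha\le1/3$ and $L\ge1$. Each of the following suffices to output, with probability $0.99$, a $k$-sparse predictor of error at most $3\alpha$ on every model in $\mathcal P(d,k,L)$:*

*(i) $O(k^2(L+\log(d/\alpha)))$ bits of memory and $O(d^k k\log(d)/\alpha^2)$ observations;*

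*(ii) one bit of communication per observation and $\widetilde O(d^4L/\alpha^2)$ observations.*

**Proof** Let $\overline\Sigma$ be the covariance of $(X,Y)$. Its eigenvalues lie in $[2^{-L}/3,\,3\cdot2^L]$, and its quadratic form at $(w,-1)$ equals $1+\mathrm{err}(\langle w,\cdot\rangle)$. It therefore suffices to minimize, over $k$-sparse $w$, an approximation of this form with relative error $\alpha$.

For (i), visit the supports $S$ of size $k$ in turn. From $O(k\log(d)/\alpha^2)$ fresh observations, accumulate the empirical covariance of $(X_S,Y)$. It has relative error at most $\alpha/2$, except with probability $0.01d^{-k}$ (Vershynin, 2018, Theorem 4.6.1). Keeping $O(L+\log(d/\alpha))$ bits per entry makes rounding negligible. Solve the least squares problem on $S$, and retain only the best solution so far and its estimated loss.

For (ii), maintain a matrix $A\succeq\overline\Sigma$, initially $3\cdot2^LI$. The vector $A^{-1/2}(X,Y)$ has covariance at most $I$. To estimate an entry of this covariance, clip the product of the two coordinates at $O(\log(d/\alpha))$ and round it randomly to one bit. By Hoeffding's inequality, $\widetilde O(d^4/\alpha^2)$ observations give a symmetric estimate $E$ with spectral error at most $\alpha/8$, with high probability.

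Replace $A$ by $A'=A^{1/2}(E+\alpha I/8)A^{1/2}$. Then $\overline\Sigma\preceq A'\preceq\overline\Sigma+(\alpha/4)A$. After $O(L)$ rounds, $\overline\Sigma\preceq A\preceq(1+\alpha)\overline\Sigma$. ∎

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 1

Call a nonempty set of features of one type *bad* if each member collides with other members at more than $\gamma t^3$ triples. It suffices to show that $H$ contains no bad set of size at most $M$. The ordering is then obtained by repeatedly removing a member with few collisions.

Let $p_1,\dots,p_s$ be the polynomials of a bad set. For $a\in[s]$ and a triple $\mathbf j$, let $\chi(a,\mathbf j)$ be the index of a member that collides with $a$ at $\mathbf j$, or $a$ itself if there is none. There are at most $s^{st^3}$ such patterns $\chi$. We claim that for each pattern that arises, the linear system

$$p'_a(\mathbf j,\cdot)=p'_{\chi(a,\mathbf j)}(\mathbf j,\cdot)\qquad\text{for all }a,\mathbf j \tag{11}$$

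has at most $\Lambda^{\beta s}$ solutions $(p_1',\dots,p_s')$. Given the claim, the expected number of bad sets in $H$ of size at most $M$ is at most

$$t\sum_{s\ge1}\big(M^{t^3}\Lambda^{\beta}\Lambda^{-2\beta}\big)^s=t\sum_{s\ge1}\Lambda^{-\beta s/2}=o(1).$$

To prove the claim, fix $a$ and draw $\mathbf u=(\mathbf j_1,\dots,\mathbf j_h)$ uniformly from $[t]^{3h}$. Put $T_0=\{a\}$ and $T_i=T_{i-1}\cup\chi(T_{i-1},\mathbf j_i)$. By symmetry of the polynomials, every solution of (11) has $p'_b(\mathbf u)=p'_a(\mathbf u)$ for all $b\in T_h$.

By the Schwartz–Zippel lemma, distinct polynomials collide at a random triple with probability at most $3\rho$, and agree at $\mathbf u$ with probability at most $g\rho$. Applying the second fact to $p_a$ and $p_b$ gives

$$\mathbb P(b\in T_h)\le g\rho\qquad\text{for }b\ne a. \tag{12}$$

Since $|T_i|\le2^h$, no two members of $T_{i-1}$ collide at $\mathbf j_i$, except with probability $3\rho4^h\le\gamma/2$. When none do, the members $b$ with $\chi(b,\mathbf j_i)\neq b$ contribute new and distinct indices to $T_i$. Hence

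$$\mathbb E|T_h|\ge\kappa:=(1+\gamma/2)^h.$$

For $E\subset[s]$, let $\Phi(E)$ be the probability that $T_h$ meets $E\setminus\{a\}$. Say that $E$ *determines* $a$ if $\Phi(E)>g\rho$. In that case, again by Schwartz–Zippel, every solution that vanishes on $E$ has $p'_a=0$.

Starting from $E=\emptyset$, add independent uniform indices to $E$. Until $a$ is determined, each addition increases $\Phi$ in expectation by at least $(\kappa-1-2^hg\rho)/s\ge\kappa/(2s)$. By (12), $\Phi\le2g\rho$ when $a$ is first determined. Optional stopping bounds the expected number of additions by $4g\rho s/\kappa$. So a batch of $\lfloor8g\rho s/\kappa\rfloor$ random indices determines $a$ with probability at least $1/2$.

The union of $4h$ independent batches fails to determine $a$ with probability at most $16^{-h}$. Adding the undetermined indices to this union, we obtain a set of size at most

$$\Big(\frac{32hg}{\kappa}+2^{-h}\Big)\rho s\le\beta s$$

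on which only the zero solution vanishes. The inequality holds for large $h$ because $\kappa$ grows exponentially in $h$. This proves the claim. ∎

### A.2. Proof of Lemma 2

The codewords form a vector space of dimension $V'=\binom{r+g-1}g=V(r+g-1)/g\ge8\beta tV$.

Let $I\subset[t]$. If $P(i,\cdot)=0$ for all $i\in I$, then $P$ is divisible by $\prod_{v\le g}\prod_{i\in I}(x_v-i)$. When $|I|\ge r$ this forces $P=0$. Otherwise such $P$ form a space of dimension $\binom{r-|I|+g-1}{g}\le(1-|I|/r)V'$. In both cases, two uniformly random codewords agree on all types in $I$ with probability at most $q^{-V'|I|/t}\le\Lambda^{-8\beta|I|}$.

Each feature independently lies in $H$ and has level $D$ with some probability $p\ge\Lambda^{-4\beta}$. Let $\overline N=q^{V'}p^t$ be the expected number of deep codewords. The expected number of ordered pairs of intersecting deep codewords, equal pairs included, is at most

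$$\overline N^2\sum_{I\ne\emptyset}(p\Lambda^{8\beta})^{-|I|}\le2t\Lambda^{-4\beta}\overline N^2 .$$

This also bounds the variance of the number of deep codewords. With probability $1-o(1)$, there are therefore at least $\overline N/2$ deep codewords and at most $\Lambda^{-2\beta}\overline N^2/4$ intersecting pairs. A feature that lies in $s$ deep codewords accounts for $s^2$ such pairs, so $s\le\Lambda^{-\beta}\overline N/2$. ∎

### A.3. Proof of Lemma 5

**The set $J^+$.** The report determines the entire computation (4). The *keys* of a peeled feature are the cells private to it when it was peeled. There are at least $0.6t$ of them. Any other holder of a key in $Q$ was removed strictly earlier, and distinct features have distinct keys.

Going through the peeled features in order, call one *spoiled* if each of its keys is held by a member of $J$ or by an earlier spoiled feature. Call the other peeled features *free*. A spoiled feature has at most $0.4t$ cells that are not its own keys. So if there are $s$ spoiled features, counting their keys gives

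$$0.6ts\le t|J|+0.4ts,$$

and hence $s\le5|J|$. Let $J^+$ consist of $J$ and the spoiled features. Then $\lambda$ and $\lambda'$ agree on all features of $Q\cup J$ that are not free.

**Free noise is negligible.** Delete the terms $\xi_a$ of the free features from $U_{Q\cup J}$. The resulting covariance $\Sigma_0$ is the same under $\lambda$ and $\lambda'$. For a vector $v$, let $\|v\|_*$ be the least Euclidean norm of coefficients that express $v$ in terms of the loading vectors of the remaining standard Gaussians. Write $\mathbf e_a$ for a coordinate vector.

Number the peeling rounds $1,\dots,\tau(D+1)$. We claim that a free feature $a$ peeled in round $i$, during stage $l$ of (4), has $\|\mathbf e_a\|_*\le m^i\delta^{-l}$. Choose a key of $a$ held by no member of $J^+$. Its loading vector has norm $\|\cdot\|_*$ at most one. It equals $\pm\mathbf e_a$ plus at most $m-1$ terms $\pm\mathbf e_b$. Each such $b$ is either free and peeled in an earlier round, or has a revealed level below $l$. In the latter case, its own noise gives $\|\mathbf e_b\|_*\le\delta^{-l}$. The claim follows by induction on $i$.

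Every feature that is not free keeps its own noise. Thus $\Sigma_0$ is invertible and $\|v\|_*^2=v^\top\Sigma_0^{-1}v$. A feature peeled in stage $l$ has noise scale at most $\delta^{l+1}$. So each deleted loading vector has norm $\|\cdot\|_*$ at most $\Gamma\delta=1/\Gamma$.

Let $v_0$ be the contribution of the features that are not free to $\mathrm{Cov}(Y,U_{Q\cup J})$. Then $\|v_0\|_*\le1$, and so

$$A_0:=\begin{pmatrix}2&v_0^\top\\ v_0&\Sigma_0\end{pmatrix}\succeq\frac14\begin{pmatrix}2&0\\0&\Sigma_0\end{pmatrix}.$$

It follows that, under either assignment, the covariance of $(Y,U_{Q\cup J})$ in (6) lies between $(1-4m/\Gamma)A_0$ and $(1+4m/\Gamma)A_0$.

**Comparing densities.** At a point $x$, put $\varrho=x^\top A_0^{-1}x$. Let $\varrho_0=C_0mD\log\Gamma$ for a large constant $C_0$.

If $\varrho\le\varrho_0$, the two Gaussian log-densities differ by $O(m(m+\varrho_0)/\Gamma)$. This is at most $\omega$, because $\Gamma\ge m^{10t}$. Adding a common mixture component preserves the bound.

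If $\varrho>\varrho_0$, we use that both covariances have eigenvalues in $[\delta^{2(D+1)}/4,\,2mt]$. The ratio of either Gaussian density to that of $\mathsf N(0,16mt\,I)$ is then at most

$$\big(64mt\,\delta^{-2(D+1)}\big)^{m}e^{-\varrho/4}\le\omega^3 .$$

Both mixture densities are therefore within a factor $1+\omega^2$ of their common term. ∎

### A.4. Proof of Lemma 6

Fix a node $(z,Q,u_Q)$, the pairs $(\pi_a,\mu_a)$ for $a\in Q$, and a set $J\subset H\setminus Q$ of size $s\ge1$. Whether $J$ is heavy then depends only on $(\pi_J,\mu_J)$. We first show that

$$\mathbb P(J\text{ is heavy})\le(8Bm)^{-s}. \tag{13}$$

Regard the probability that the next state begins with $z$ as a function of the $sN$ coordinates in the groups of $J$, averaging over the other unfilled coordinates. Dividing by $f_z(u_Q)$ gives a function $\Psi$ with $0\le\Psi\le4^B$ and $\mathbb E\Psi=1$ under the standard Gaussian measure.

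For $\mathbf i\in[N]^J$, let $\Pi_{\mathbf i}$ be the projection that averages out all coordinates except the $s$ positions in $\mathbf i$, and then centers in each of those positions. Thus $\phi_J$ is $\Pi_{\pi_J}\Psi$ evaluated at the clipped version of (7). The functions $\psi_{\mathbf i}=\Pi_{\mathbf i}\,\mathrm{sign}(\Pi_{\mathbf i}\Psi)$ are bounded by $2^s$ and centered in each argument.

For martingale differences $\Delta_i$ and $p\ge2$, we have $\|\sum_i\Delta_i\|_p^2\le(p-1)\sum_i\|\Delta_i\|_p^2$ (Rio, 2009, Theorem 2.1). Apply this once in each of the $s$ groups, with $p=2B$. Together with Hölder's inequality, it gives

$$\frac1{N^s}\sum_{\mathbf i}\|\Pi_{\mathbf i}\Psi\|_1=\mathbb E\Big[\Psi\cdot\frac1{N^s}\sum_{\mathbf i}\psi_{\mathbf i}\Big]\le\|\Psi\|_\infty^{1/p}\Big\|\frac1{N^s}\sum_{\mathbf i}\psi_{\mathbf i}\Big\|_p\le2\Big(\frac{8B}N\Big)^{s/2}.$$

Now fix any value of $U_a$. Our conditions on $F$ imply that, over the choice of $\mu_a$, the clipped version of (7) lies in $[-2,2]$ and has density at most $m^2/2$. This is at most $10m^2$ times the standard Gaussian density.

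There are at most $(D+2)^{6s}$ representatives, and their laws do not depend on $(\pi,\mu)$. By Markov's inequality and a union bound,

$$\mathbb P(J\text{ is heavy})\le(D+2)^{6s}\cdot2\eta^{-s}\cdot(10m^2)^s\cdot2(8B/N)^{s/2}.$$

This implies (13), since $N=m^{12}$.

Finally, suppose the final window has $s$ features. To describe the sequence of heavy sets that built it, record for each feature its identity, the bit after which it was added, and whether it begins a new set. There are at most $(2Bm)^s$ such descriptions. The sets in a sequence are disjoint, so applying (13) to them in order shows that a given sequence occurs with probability at most $(8Bm)^{-s}$. Summing $4^{-s}$ over $s>2B$ gives at most $16^{-B}$. ∎
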